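# The Exact Geometry-Convergence Trade-off in On-policy Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast preconditioned softmax policy gradient can converge along its sample paths in one-state problems with on-policy sampling. *First*, we refine the committal rate of Mei et al. (2021) to the *committal mass* $M_t=\sum_{s\le t}1/(s\bar\eta_s)$, where $\bar\eta_t$ bounds the norm of the preconditioner. *Second*, we prove that if $M_t\to\infty$, then almost surely the sub-optimality exceeds $(C^*-o(1))(\log M_t)/t$ infinitely often, for an explicit constant $C^*$. This holds for all adaptive learning rates, preconditioners and baselines, even those chosen by an oracle, provided that each sub-optimal reward can exceed the largest permitted baseline. For bounded steps the barrier is $(\log\log t)/t$, so $O(1/t)$ itself is unattainable. *Third*, we construct an uninformed algorithm that matches the bound within a factor $1+\varepsilon$, for any number of actions. *Finally*, we show that if $M_t$ is bounded, an uninformed algorithm converges almost surely at rate $O(1/(t\log t))$.

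## 1 Introduction

With exact gradients, policy gradient (PG) can be made exponentially faster by adapting the update to the geometry of the objective. With on-policy samples, the same devices can lock the policy onto a poor action [1, 2]. Mei et al. [2] explained this through the *committal rate*, the polynomial speed at which an update becomes deterministic when it sees only one action. They summarized the resulting trade-off by saying that an uninformed algorithm which converges almost surely cannot improve on $O(1/t)$. Their proof excludes the rates $O(t^{-\alpha})$, $\alpha>1$, for deterministic rewards and under two structural conditions on the algorithm.

Later work appeared to confirm $1/t$ as the answer. An almost sure $O(1/t)$ rate was stated for natural PG (NPG) with a value baseline [3]. Softmax PG converges almost surely at every constant learning rate [4], with time-averaged sub-optimality $O((\log t)/t)$ [5]. Logarithmic or polylogarithmic expected regret is known for suitably small or state-dependent learning rates [6, 7, 8]. Earlier, Lamberton, Pagès and Tarrès [9] and Lamberton and Pagès [10] obtained failure criteria and pathwise rates for one two-action scheme with deterministic step sizes. None of these results identifies the best pathwise rate when the geometry may be chosen freely and adaptively.

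We identify that rate, including its constant.

- *First*, we introduce the committal mass, which separates updates that all have committal rate $1$ (Section 3).
- *Second*, we prove a lower bound of $C^*(\log M_t)/t$, for both deterministic and noisy rewards. As a consequence, the almost sure rate stated in [3, Theorem 1] cannot hold in general (Section 4).
- *Third*, we match this bound within a factor $1+\varepsilon$ without oracle information (Section 5).
- *Finally*, we show that $O(1/t)$ is attainable exactly when the committal mass is finite, and that $O(1/(t\log t))$ is then attainable too (Section 5).

## 2 On-policy Optimization with Arbitrary Geometry

Consider a one-state problem with $K\ge2$ actions. Action $a$ has reward distribution $\nu_a$ on $[0,1]$, possibly a point mass, with mean $r(a)$. The optimal action $a^*$ is unique. Write $r^*=r(a^*)$ and $\Delta_a=r^*-r(a)$.

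The policy is $\pi_t=\mathrm{softmax}(\theta_t)$, with $\theta_1\in\mathbb R^K$ arbitrary. At time $t$ we draw $a_t\sim\pi_t$ and observe $R_t=R_t(a_t)$, where the variables $R_t(a)\sim\nu_a$ are independent. Let $\mathcal F_t$ be the history before $a_t$ is drawn, and let $\mathbb E_t$ be the corresponding conditional expectation. The sub-optimality is $\delta_t=r^*-\pi_t^\top r$.

Fix a *budget*, meaning a deterministic nondecreasing sequence $\bar\eta_t\ge1$, and a baseline bound $\bar b\in[0,1)$.

**Update 1** (Preconditioned PG, on-policy stochastic gradient).
$$\theta_{t+1}\leftarrow\theta_t+H_t\,(e_{a_t}-\pi_t)\,(R_t-b_t),$$
where $H_t\in\mathbb R^{K\times K}$ and $b_t\in[0,\bar b]$ are $\mathcal F_t$-measurable, and $\|H_t\|_2\le\bar\eta_t$.

An *algorithm* is any rule for choosing $(H_t,b_t)$. It may use the whole history and may know the distributions $\nu_a$. It is *uninformed* if it does not depend on these distributions.

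Update 1 includes softmax PG with adaptive learning rates ($H_t=\eta_t\mathrm{Id}$) and log-linear PG ($H_t=\eta_t\Phi\Phi^\top$). It also includes damped NPG, where $H_t$ is a multiple of the inverse of the regularized Fisher matrix.

**Assumption 1** (Rewards can exceed the baseline). $\nu_a((\bar b,1])>0$ for every $a\ne a^*$.

Assumption 1 is in force throughout. For deterministic rewards and $\bar b=0$, it is the positive reward assumption of [2]. For Bernoulli rewards with positive means, it holds for every $\bar b<1$.

## 3 Committal Mass of a Step Budget

Suppose one action $a$ is fed to the update forever. The committal rate of [2] is the supremum of the $\alpha$ for which $1-\pi_t(a)=O(t^{-\alpha})$. On-policy sampling follows this path with positive probability exactly when $\sum_t(1-\pi_t(a))<\infty$, an observation used in [2, 9]. We also need the speed at which this sum diverges.

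**Definition 1** (Committal mass). The committal mass of a budget is
$$M_t=\sum_{s=1}^t\frac1{s\,\bar\eta_s},\qquad M_\infty=\lim_{t\to\infty}M_t.$$

**Proposition 1.** Let $K=2$, $\bar\eta_t=o(t)$, $H_t=\bar\eta_t\mathrm{Id}$ and $b_t=0$. If an action $a$ with a positive deterministic reward is sampled forever, then $\sum_{s\le t}(1-\pi_s(a))=\Theta(M_t)$.

In this setting, $M_\infty<\infty$ means that always spending the full budget can trap the policy on a sub-optimal action. Every budget $\bar\eta_t\asymp(\log t)^\beta$ gives committal rate $1$. Table 1 shows that their best convergence rates nevertheless differ.

| Budget $\bar\eta_t$ | Committal mass $M_t$ | Best almost sure rate |
|---|---|---|
| bounded | $\Theta(\log t)$ | $C^*(\log\log t)/t$ |
| $(\log t)^\beta$, $0<\beta<1$ | $\Theta((\log t)^{1-\beta})$ | $(1-\beta)\,C^*(\log\log t)/t$ |
| $\log t$ | $\Theta(\log\log t)$ | $C^*(\log\log\log t)/t$ |
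| $(\log t)^\beta$, $\beta>1$ | bounded | $O(1/(t\log t))$ |

*Table 1: Consequences of Theorems 1–3. The constants in the first three rows are infima over algorithms.*

## 4 The Limit of Exploiting Geometry

### 4.1 Lower Bound

**Definition 2.** For $a\ne a^*$, let
$$J_a(h,b)=1+h(r^*-b)-\mathbb E_{R\sim\nu_a}\big[e^{h(R-b)}\big],\qquad I_a=\sup_{h\ge0,\ b\in[0,\bar b]}J_a(h,b).$$
Set
$$C^*=\min_{a\ne a^*}\frac{\Delta_a}{I_a}.$$

**Proposition 2.** We have $0<I_a<\infty$. Moreover:

**(i)** If rewards are deterministic and $\bar b=0$, then $I_a=\rho\log\rho-\rho+1$, where $\rho=r^*/r(a)$.

**(ii)** If $\bar b\ge r^*$, then $I_a=\sup_{h\ge0}\{hr^*-\log\mathbb E_{\nu_a}e^{hR}\}$. For Bernoulli rewards this is the binary relative entropy $\mathrm{kl}(r^*,r(a))$.

**Theorem 1** (Lower bound). If $M_\infty=\infty$, then every algorithm satisfies
$$\limsup_{t\to\infty}\frac{t\,\delta_t}{\log M_t}\ge C^*\qquad\text{almost surely.}$$

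The intuition is as follows. Reweight the samples of sub-optimal actions so that all actions look tied. The gradient then has mean zero, whatever $H_t$ is. This is Cramér's exponential tilting, applied to the sampling of actions as well as to the rewards, so it is available even for deterministic rewards. It costs about $\sum_aI_a\pi_t(a)$ per step in relative entropy.

If that cost is $W/t$, the policy stalls for long enough to reach level $W$ with probability about $e^{-W}$ per doubling of time. A large step can interrupt the stall, but it backfires with probability about $1/\bar\eta_t$. The sum of $e^{-W}/\bar\eta_t$ over doublings diverges when $W\le\log M_t$.

The proof uses a potential function. Let
$$V(\theta)=\sum_{a\ne a^*}I_a\,e^{\theta(a)-\theta(a^*)},\qquad W_t=t\,V(\theta_t),\qquad Y_t=\bar\eta_tM_t.$$

**Lemma 1** (Drift under every geometry). Let $M_\infty=\infty$, $\alpha>1$ and $\gamma\in(0,1)$. There are deterministic $\mu\in(0,1]$ and $t_0$ such that
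$$G_t=\min\{e^{\alpha W_t},Y_t\}+\mu\log W_t$$
satisfies $\mathbb E_t[G_{t+1}]\ge G_t+\mu/(4t)$ whenever $t\ge t_0$ and $e^{\alpha W_t}\le M_t^\gamma$.

### 4.2 What External Information Cannot Do

Theorem 1 allows oracle learning rates and oracle baselines. Mei et al. [3, Theorem 1] use both. For rewards bounded by $1$, their NPG update changes only the sampled coordinate:
$$\theta_{t+1}(a_t)\leftarrow\theta_t(a_t)+\tfrac18\,\big|r(a_t)-\pi_t^\top r\big|\,\big(R_t-\pi_t^\top r\big).\tag{1}$$

**Corollary 1.** For two Bernoulli actions with $0<r(2)<r(1)<1$, update (1) satisfies
$$\limsup_{t\to\infty}\frac{t\,\delta_t}{\log\log t}\ge\frac{r(1)-r(2)}{\mathrm{kl}(r(1),r(2))}\qquad\text{almost surely.}$$

The assertion in that theorem that $\limsup_t t\delta_t<\infty$ almost surely therefore fails on these instances. Corollary 1 does not concern convergence itself or bounds in expectation.

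**Remark 1.** Assumption 1 cannot be dropped. Take two deterministic rewards, $H_t=\mathrm{Id}$, and the oracle baseline $r(2)<b<r(1)$ of [1, 2]. The odds of action $1$ never decrease, and they increase by at least a constant whenever it is sampled. Hence $\delta_t=O(1/t)$ almost surely.

## 5 Attaining the Limit without External Information

### 5.1 The Algorithm

The algorithm keeps a *leader* $\ell$. Let
$$p_t=1-\pi_t(\ell),\qquad x_t=\frac{p_t}{1-p_t},\qquad Z_t=t\,x_t,$$
and let $q_t$ be $\pi_t$ conditioned on not choosing $\ell$.

**Update 2** (Leader step with rate $\eta$ and baseline $b$). Use Update 1 with $H_t=\eta\,e_\ell e_\ell^\top$ and $b_t=b$. Then $q_{t+1}=q_t$ and
$$\log x_{t+1}=\log x_t+\eta\,(\mathbb I\{a_t\ne\ell\}-p_t)(R_t-b).\tag{2}$$

For a distribution $q$ on the sub-optimal actions, define
$$J_q=\sum_aq(a)J_a,\quad \Delta(q)=\sum_aq(a)\Delta_a,\quad I(q)=\sup_{h\ge0,\,b\in[0,\bar b]}J_q(h,b),\quad C(q)=\frac{\Delta(q)}{I(q)}.$$
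Hats denote estimates of these quantities. They use the empirical reward distributions, put $\ell$ in the role of $a^*$, and restrict $h$ to $[0,t]$. Let $(\hat h_t,\hat b_t)$ attain $\hat I_t(q_t)$, and let $\hat\alpha_t=\hat I_t(q_t)/(1+\varepsilon)$. The estimate $\hat I_t$ is positive whenever $\ell$ has the strictly largest empirical mean.

We may assume $\bar\eta_t\le\sqrt t$. Indeed, replacing $\bar\eta_t$ by $\min\{\bar\eta_t,\sqrt t\}$ respects the original budget and changes $M_t$ by a bounded amount. Put $L_t=\log(e+M_t)$, and define two thresholds:
$$\begin{aligned}
z_t&=\sqrt{L_t},&U_t&=\max\{z_t,\ (1+\varepsilon)L_t/\hat\alpha_t\}&&\text{if }M_\infty=\infty,\\
z_t&=\log(e+t),&U_t&=1/\log(e+t)&&\text{if }M_\infty<\infty.
\end{aligned}$$

**Algorithm 1** (Parameter $\varepsilon>0$). Start with calibration number $1$.

- **Calibration number $n$.**
  - (a) Use $H_t=0$ until every action has been sampled at least $n$ times and one action has the strictly largest empirical mean. Make that action the leader $\ell$.
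  - (b) If $K>2$, choose $j\ne\ell$ minimizing $\hat C_t(e_j)$, and fix $B=n+\log(1/q_t(j))$. Use $H_t=e_je_\ell^\top$ and $b_t=0$ until $\theta(j)$ is at distance at least $B$ from its starting value.
  - Then enter recovery.
- **Recovery.** While $Z_t>z_t$, take leader steps with $\eta=1$, $b=0$. Then enter tracking.
- **Tracking.** Take leader steps as follows.
  - *Brake* if $Z_t>U_t$, using $\eta=\min\{\bar\eta_t,1/p_t\}$ and $b=0$. If this step samples a non-leader, call it a *crash* and return to recovery.
  - *Cruise* if $z_t<Z_t\le U_t$, using $\eta=\min\{1,\hat h_t/(\hat\alpha_tZ_t)\}$ and $b=\hat b_t$.
  - *Idle* otherwise, using $\eta=0$.
- **Test.** Before each step outside a calibration, check that $\ell$ has the strictly largest empirical mean, and then that $\hat C_t(q_t)\le(1+\varepsilon)\min_{a\ne\ell}\hat C_t(e_a)$. If either check fails, start the next calibration.

A leading action and a slowly vanishing state-dependent learning rate also appear in SAMBA [6]. Combining empirical estimates with very sparse exploration is an idea from forced-sampling policies such as [11]. The new ingredients are the feedback through $Z_t$ and the brake, which is used so rarely that it crashes only finitely often.

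### 5.2 The Exact Trade-off

**Theorem 2** (Matching upper bound). If $M_\infty=\infty$, then on every instance and from every $\theta_1$, Algorithm 1 satisfies
$$\limsup_{t\to\infty}\frac{t\,\delta_t}{\log M_t}\le(1+\varepsilon)^3\,C^*\qquad\text{almost surely.}$$

**Theorem 3** (Finite committal mass). If $M_\infty<\infty$, then on every instance and from every $\theta_1$, Algorithm 1 satisfies
$$\limsup_{t\to\infty}\ (t\log t)\,\delta_t\le1\qquad\text{almost surely.}$$

By Theorems 1 and 2, oracle information improves neither the order nor the optimal constant when $M_\infty=\infty$. Theorems 1 and 3 immediately give the following dichotomy.

**Corollary 2** (Exact geometry-convergence trade-off). For any budget, the following are equivalent.

**(i)** On some instance, some algorithm achieves $\delta_t=O(1/t)$ with positive probability.

**(ii)** One uninformed algorithm achieves $\delta_t=O(1/(t\log t))$ almost surely on every instance.

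**(iii)** $\sum_t1/(t\bar\eta_t)<\infty$.

Almost sure convergence is thus compatible with a rate $o(1/t)$, without an oracle. This is consistent with the proof of [2, Theorem 10], which concerns polynomial improvements.

## 6 Discussions

### 6.1 Relation to Statistical Lower Bounds

Iterated logarithms are known to be necessary in time-uniform estimation [12] and for Robbins–Monro iterates [13]. Theorem 1 has a different source, since it holds when the rewards are known and noiseless. Unrestricted bandit policies can even have arbitrarily slowly growing regret almost surely [11]. The barrier comes from moving the policy only through sampled gradients.

The constant also differs from the Lai–Robbins constant $\sum_a\Delta_a/\mathrm{kl}(r(a),r^*)$ [14]. In Proposition 2(ii) the relative entropy is reversed, and $C^*$ takes a minimum in place of the sum. The minimum appears because nearly all the sub-optimal probability can be placed on one action.

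### 6.2 Room for Improvement under Finite Committal Mass

Suppose an uninformed algorithm converges almost surely on all Bernoulli instances with means in $(0,1)$. A standard change of measure shows that $\sum_t\delta_t=\infty$ almost surely on each of them. Otherwise, for some $n$ and some $a\ne a^*$, action $a$ is never sampled after time $n$ with positive probability. This event still has positive probability when $r(a)$ is raised into $(r^*,1)$, which contradicts convergence. Hence $\log t$ in Theorem 3 cannot be replaced by $(\log t)^{1+c}$ for any $c>0$.

### 6.3 Scope

The lower bound applies to any class of Markov decision processes (MDPs) that contains the one-state problems, while the upper bounds are proved only for one state. Update 1 does not cover momentum, nonlinear parameterizations, or normalization by the current sample. Algorithm 1 establishes an asymptotic limit, and we make no claim about its finite-time or expected performance.

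## 7 Conclusion and Future Work

The committal mass determines the pathwise speed limit of preconditioned on-policy PG. When it diverges, the limit is $C^*(\log M_t)/t$. When it is finite, $1/t$ can be beaten. It remains open whether the infimum $C^*$ is attained for every budget, and what replaces it in general MDPs.

# Appendix

We use two standard facts, both valid almost surely [15, Sections 12.13–12.15].

**(F1)** Events $E_t\in\mathcal F_{t+1}$ occur infinitely often if and only if $\sum_t\Pr(E_t\mid\mathcal F_t)=\infty$.

**(F2)** Suppose the predictable quadratic variation of a square-integrable martingale is at most a nondecreasing process $A_t$. Then the martingale converges on $\{A_\infty<\infty\}$ and is $o(A_t)$ on $\{A_\infty=\infty\}$.

## A Proofs for Committal Mass (Section 3)

**Proof of Proposition 1.** The odds $u_t=\pi_t(a)/(1-\pi_t(a))$ satisfy
$$u_{t+1}=u_t\exp\{2r(a)\bar\eta_t/(1+u_t)\}.$$
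Thus $u_{t+1}-u_t\ge2r(a)\bar\eta_t\,u_1/(1+u_1)$, and $u_t=\Omega(t)$. It follows that $\bar\eta_t/u_t\to0$, so $u_{t+1}-u_t=\Theta(\bar\eta_t)$. For $t\ge2$,
$$\tfrac t2\,\bar\eta_{\lfloor t/2\rfloor}\le\sum_{s<t}\bar\eta_s\le t\,\bar\eta_t.$$
Since $1-\pi_t(a)=1/(1+u_t)$, summing the reciprocals proves the claim. ∎

## B Proofs for the Lower Bound (Section 4)

By Assumption 1, we can fix $\omega\in(0,1]$ with $\nu_a([\bar b+\omega,1])\ge\omega$ for all $a\ne a^*$. Fix $\bar h>0$ with $1+\bar h-\omega e^{\omega\bar h}\le-1$.

**Proof of Proposition 2.** For every $q$ and $b\in[0,\bar b]$, the function $J_q(\cdot,b)$ is concave, and
$$J_q(0,b)=0,\qquad\partial_hJ_q(0,b)=\Delta(q)>0,\qquad J_q(\bar h,b)\le-1.\tag{3}$$
Its maximum is therefore attained in $(0,\bar h)$. Hence $I(q)$ is finite, positive and continuous in $q$. For $q=e_a$, the maximizer $h_a(b)$ satisfies
$$\mathbb E_{\nu_a}\big[(R-b)\,e^{h_a(b)(R-b)}\big]=r^*-b.\tag{4}$$

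For (i), equation (4) reads $e^{hr(a)}=\rho$, and substitution gives the formula.

For (ii), let $\psi(h)=\log\mathbb E_{\nu_a}e^{hR}\ge0$. From $e^y\ge1+y$ we get $J_a(h,b)\le hr^*-\psi(h)$. For $h>0$, equality holds at $b=\psi(h)/h$. This $b$ lies in $[0,r^*]$ whenever $hr^*-\psi(h)\ge0$. ∎

**Proof of Lemma 1.** Drop the subscript $t$ from $\pi,b,R,W,\bar\eta$, and write $V=V(\theta_t)$. Let
$$W'=(t+1)V=W+V,\qquad I_0=\min_{a\ne a^*}I_a,\qquad\bar w=e^{\bar h}.$$
On the event considered, $V\le(\log M_t)/t\to0$ and $\alpha W'\le2\log M_t$. Every requirement below that $t$ be large is therefore deterministic. We will use
$$I_0\sum_{a\ne a^*}\pi(a)\le\sum_{a\ne a^*}I_a\pi(a)\le V.\tag{5}$$

**First part.** Linearization.

The function $\log V(\theta)$ is convex, and its gradient has norm at most $\sqrt2$. Define
$$\lambda_a=\nabla\log V(\theta_t)^\top H_t(e_a-\pi),\qquad X=\lambda_{a_t}(R-b).$$
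Since $\|e_a-\pi\|_2\le\sqrt2$ and $|R-b|\le1$, we have
$$\sum_a\pi(a)\lambda_a=0,\qquad|\lambda_a|\le2\bar\eta,\qquad W'e^X\le W_{t+1}\le W'e^{2\bar\eta}.\tag{6}$$
As $Y_t$ is nondecreasing, $\min\{e^{\alpha W_{t+1}},Y_{t+1}\}\ge e^{\alpha W'}A$, where
$$A=\min\big\{\exp\{\alpha W'(e^X-1)\},\ Y_te^{-\alpha W'}\big\}.$$

**Second part.** Tilting.

Put $w=1$ if $a_t=a^*$, and $w=e^{h_a(b)(R-b)}$ if $a_t=a\ne a^*$. Then $0<w\le\bar w$. By (4), (5) and (6),
$$\mathbb E_t[wX]=(r^*-b)\sum_a\pi(a)\lambda_a=0,$$
$$\mathbb E_t[w-w\log w]=1-\sum_{a\ne a^*}\pi(a)J_a(h_a(b),b)\ge1-V.$$
Thus $T=w(\alpha W'X+1-\log w)$ satisfies $\mathbb E_t[T]\ge1-V$. Since $w-w\log w\le1$, it also satisfies
$$T\le1+\bar w\alpha W'|\lambda_{a_t}|.\tag{7}$$

The tangent inequality $e^y\ge w(y+1-\log w)$, together with $e^X-1\ge X$, shows that the first entry of $A$ is at least $T$. For large $t$, the second entry satisfies
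$$Y_te^{-\alpha W'}\ge\tfrac12\bar\eta M_t^{1-\gamma}\ge\bar\eta\,(3+4\bar w\log M_t)\ge T+|\lambda_{a_t}|.\tag{8}$$
Hence $A\ge T$.

**Third part.** Large steps give an extra gain.

Let $\Lambda=\max\{2\bar w/\omega^2,\ 128/(I_0^2\omega^4)\}$. Call $a\ne a^*$ *steep* if $\lambda_a>\Lambda+I_0/(4W)$, and let
$$\Sigma=\sum_{a\text{ steep}}\pi(a)\lambda_a.$$

Suppose $a_t=a$ is steep and $R\ge\bar b+\omega$. Then $X\ge\omega\lambda_a$, so
$$\alpha W'(e^X-1)\ge y:=\alpha W'\omega^2\lambda_a^2/2.$$
Since $\lambda_a\ge2\bar w/\omega^2$, we have $y\ge\bar w\alpha W'\lambda_a$. Since $W\lambda_a\ge I_0/4$, we also have $y\ge I_0\omega^2\lambda_a/8$, which gives $y^2/2\ge\lambda_a$. By (7),
$$e^y\ge1+y+y^2/2\ge T+\lambda_a.$$
Together with (8), this shows that $A\ge T+\lambda_a$ on an event of conditional probability at least $\omega\pi(a)$. Therefore $\mathbb E_t[A]\ge1-V+\omega\Sigma$.

Let $c=(\alpha-1)/2$. For large $t$ we have $e^{\alpha V}(1-V)\ge1+cV$, and so
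$$\mathbb E_t\big[\min\{e^{\alpha W_{t+1}},Y_{t+1}\}\big]\ge e^{\alpha W}+cV+\omega\Sigma.\tag{9}$$

**Fourth part.** The logarithmic term.

By (5) and (6),
$$\mathbb E_t[X]=-\sum_{a\ne a^*}\pi(a)\lambda_a\Delta_a\ge-\Big(\Lambda+\frac{I_0}{4W}\Big)\frac V{I_0}-\Sigma=-\frac{\Lambda V}{I_0}-\frac1{4t}-\Sigma.$$
Since $\log(W'/W)=\log(1+1/t)\ge1/(2t)$, it follows that
$$\mathbb E_t[\log W_{t+1}]\ge\log W+\frac1{4t}-\frac{\Lambda V}{I_0}-\Sigma.\tag{10}$$
Take $\mu=\min\{\omega,cI_0/\Lambda\}$, and add $\mu$ times (10) to (9). ∎

**Proof of Theorem 1.** Fix $\alpha>1$ and $\gamma\in(0,1)$. For a large deterministic $s$, let $\tau$ be the first $t\ge s$ with $e^{\alpha W_t}>M_t^\gamma$. We show that $\tau<\infty$ almost surely.

Let $S_t=G_t/Y_t$. Each $S_t$ is integrable, because $\theta_t$ is bounded for each $t$. For $s\le t<\tau$, we have $G_t\le2e^{\alpha W_t}\le2Y_t^\gamma$. For such $t$, (6) also gives
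$$\log W_{t+1}\le2\log M_t+2\bar\eta_t\le Y_{t+1}.$$
Thus $S_{t\wedge\tau}\le2$ for all $t\ge s$ on the event $\{\tau>s\}$.

By Lemma 1, on $\{s\le t<\tau\}$,
$$\mathbb E_t[S_{t+1}]-S_t\ge\frac\mu{4tY_{t+1}}-2Y_t^\gamma\Big(\frac1{Y_t}-\frac1{Y_{t+1}}\Big).$$
The subtracted terms sum to at most $2\int_{Y_s}^\infty y^{\gamma-2}dy<\infty$. Summing and taking expectations gives
$$\sum_{t\ge s}\frac{\Pr(\tau>t)}{tY_{t+1}}<\infty.$$
On the other hand, $1/(tY_{t+1})\ge(M_{t+1}-M_t)/M_{t+1}$. The right side has a divergent sum, because it is asymptotic to $\log M_{t+1}-\log M_t$. Hence $\Pr(\tau=\infty)=0$.

Since $s$ was arbitrary, almost surely $V(\theta_t)\ge\gamma(\log M_t)/(\alpha t)$ infinitely often. Finally,
$$\delta_t\ge C^*\sum_{a\ne a^*}I_a\pi_t(a)=C^*\pi_t(a^*)V(\theta_t)\ge\frac{C^*V(\theta_t)}{1+V(\theta_t)/I_0}.$$
The right side increases with $V(\theta_t)$, and $(\log M_t)/t\to0$. The limit superior is therefore at least $C^*\gamma/\alpha$. Let $\gamma\uparrow1$ and $\alpha\downarrow1$ along sequences. ∎

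**Proof of Corollary 1.** Let $\Delta=r(1)-r(2)$. Then $|r(1)-\pi_t^\top r|=\Delta\pi_t(2)$ and $|r(2)-\pi_t^\top r|=\Delta\pi_t(1)$. So (1) changes $\theta(1)-\theta(2)$ by
$$\tfrac\Delta8\,(\mathbb I\{a_t=1\}-\pi_t(1))\,(R_t-\pi_t^\top r).$$
Update 1 with $H_t=(\Delta/16)\mathrm{Id}$ and $b_t=\pi_t^\top r$ produces the same policies. Apply Theorem 1 and Proposition 2(ii) with $\bar\eta_t=1$ and $\bar b=r(1)$. ∎

## C Proofs for the Upper Bounds (Section 5)

Every step of Algorithm 1 respects the budget. Every leader step has $\eta p_t\le1$, and has $\eta=0$ if $Z_t\le1/\log(e+t)$. By (2), a leader step that idles or samples the leader therefore satisfies
$$x_{t+1}\ge\min\Big\{x_t,\ \frac1{e\,t\log(e+t)}\Big\}.\tag{11}$$

### C.1 Calibration and Recovery

**Lemma 2.** Almost surely, there are finitely many calibrations and each one ends. After the last one, $\ell=a^*$ and $q_t$ equals a fixed $q$ with $C(q)\le(1+\varepsilon)C^*$. Moreover $\hat I_t(q)\to I(q)$, $J_q(\hat h_t,\hat b_t)\to I(q)$, and $\hat h_t\le\bar h$ eventually.

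*Proof.* **First part.** Consistency.

Suppose every action is sampled infinitely often. Then $a^*$ eventually has the strictly largest empirical mean. With $\ell=a^*$, the strong law and equicontinuity give $\hat J\to J$, uniformly in $q$, $h\in[0,\bar h]$ and $b$. By (3) and concavity, all empirical maximizers eventually lie in $[0,\bar h]$. Thus $\hat I_t\to I$ and $\hat C_t\to C$ uniformly in $q$.

**Second part.** Each calibration ends.

In stage (a), the policy is fixed and has full support, so the stage ends by the strong law.

In stage (b), $\theta(j)$ changes by $(\mathbb I\{a_t=\ell\}-\pi_t(\ell))R_t$. Until the stage ends, $\pi_t(\ell)$ stays in a compact subset of $(0,1)$. Since $r(\ell)>0$, each step raises $\theta(j)$ by at least a fixed amount with probability bounded below. Hence this stage ends too.

If $\ell=a^*$, then during stage (b) $\theta(j)$ is a submartingale with increments bounded by $1$. By optional stopping, it exits upward with conditional probability at least $B/(2B+1)\ge1/3$. An upward exit gives $q(j)\ge1-e^{-n}$.

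**Third part.** There are finitely many calibrations.

Suppose there are infinitely many. By stage (a), every action is then sampled infinitely often, so the first part applies. All late calibrations choose $\ell=a^*$. At all late times, every $q$ with $C(q)\le(1+\varepsilon/2)C^*$ passes the test with this leader. For $K=2$ this is already a contradiction.

For $K>2$, all late calibrations choose $j$ with $C(e_j)=C^*$. By (F1), infinitely many of them exit upward. By continuity of $C$, a sufficiently late upward exit gives $C(q)\le(1+\varepsilon/2)C^*$. Leader steps preserve $q$, so the test never fails again. This is a contradiction.

**Fourth part.** Every action is sampled infinitely often.

After the last calibration, $\ell$ and $q$ are fixed, and $q$ has full support on the non-leaders. If non-leaders were sampled finitely often, (11) would give $\sum_tp_t=\infty$, contradicting (F1). So they are sampled infinitely often, and (F1) gives $\sum_tp_t=\infty$. Since $\pi_t(a)=q(a)p_t$, each non-leader is sampled infinitely often.

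Suppose the leader is sampled finitely often. Then $\sum_t\pi_t(\ell)<\infty$ by (F1), so $x_t\to\infty$. Any late brake step is a crash, and it starts a recovery that never ends. Thus $\eta\le1$ eventually, and then $|\theta_{t+1}(\ell)-\theta_t(\ell)|\le\pi_t(\ell)$. So $\theta_t$ converges, contradicting $x_t\to\infty$.

The remaining claims follow from the first part, because the test passes forever. ∎

**Lemma 3.** Almost surely, no recovery lasts forever.

*Proof.* By Lemma 2, it suffices to fix a deterministic time $s$ and consider the process that takes only recovery steps with $\ell=a^*$ from time $s$ on. We show that this process almost surely reaches $Z_t\le z_t$.

By (2), the increment of $\log x_t$ has conditional mean $-\Delta(q)p_t(1-p_t)$ and conditional second moment at most $p_t(1-p_t)$. Let $A_t=\sum_{k=s}^{t-1}p_k(1-p_k)$. If $A_\infty<\infty$, then $\log x_t$ has a finite limit by (F2), which forces $A_\infty=\infty$. Hence $A_t\to\infty$, and (F2) gives
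$$\log x_t=-(\Delta(q)+o(1))A_t.$$
In particular $p_t(1-p_t)\sim x_t$. If $Z_t>z_t$ for all $t\ge s$, then $A_t/\log t\to\infty$, because $z_t\to\infty$. This gives $Z_t\to0$, a contradiction. ∎

### C.2 Crashes

**Lemma 4.** Almost surely, there are finitely many crashes.

*Proof.* Fix a deterministic time $t_1$ and condition on $\mathcal F_{t_1}$. Suppose that at time $t_1$ the algorithm is outside a calibration, with $\ell=a^*$, and write $q=q_{t_1}$.

In each case below we define a stopping time $\tau\ge t_1$. By Lemma 2, almost surely some $t_1$ has $\tau=\infty$. It then suffices to show that a tracking phase starting at a sufficiently large time $\sigma<\tau$ crashes before $\tau$ with conditional probability at most $1/2$. Recall that $Z_\sigma\le z_\sigma$.

**First part.** $M_\infty=\infty$.

Let $\alpha=I(q)/(1+\varepsilon)$ and $h_t=\alpha\hat h_t/\hat\alpha_t$. Let $\tau$ be the first time from $t_1$ on at which a calibration starts or one of the following fails:
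$$h_t\le2\bar h,\qquad J_q(h_t,\hat b_t)\ge(1+\varepsilon/2)\alpha,\qquad\alpha U_t\ge(1+\varepsilon/2)L_t.\tag{12}$$

Define the nondecreasing sequence $\tilde Y_t=\bar\eta_te^{(1+\varepsilon/2)L_t}$. Let $Q_t=\min\{1,e^{\alpha Z_t}/\tilde Y_t\}$ during the phase, and let $Q_t=1$ after its crash. We claim that for large $t<\tau$,
$$\mathbb E_t[Q_{t+1}]\le Q_t+\frac{e^{3\alpha z_t}}{t\,\tilde Y_t}.\tag{13}$$

This is trivial if $Q_t=1$. Otherwise $Z_t=O(\log t)$, so $p_t=O((\log t)/t)$ and $x_t=(1+o(1))p_t$. All error terms here and below are uniform given $\mathcal F_{t_1}$. If $\xi_t$ denotes the increment in (2), then
$$Z_{t+1}-Z_t=x_t+(Z_t+x_t)(e^{\xi_t}-1).\tag{14}$$

*Case (a): idle.* Here $Z_t\le z_t$ and $Z_{t+1}=(1+1/t)Z_t$. So $e^{\alpha Z_t}$ increases by at most $\alpha z_te^{2\alpha z_t}/t\le e^{3\alpha z_t}/t$.

*Case (b): cruise.* For large $t$ we have $\eta=h_t/(\alpha Z_t)=o(1)$. By (14),
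$$\alpha(Z_{t+1}-Z_t)=\begin{cases}h_t(R_t-\hat b_t)+o(1),&a_t\ne a^*,\\ p_t\big[\alpha-h_t(R_t-\hat b_t)+o(1)\big],&a_t=a^*.\end{cases}$$
By (12), for large $t$,
$$\mathbb E_t\big[e^{\alpha(Z_{t+1}-Z_t)}\big]=1+p_t\big[\alpha-J_q(h_t,\hat b_t)+o(1)\big]\le1.$$

*Case (c): brake.* Since $\bar\eta_t\le\sqrt t$, we have $\eta=\bar\eta_t$ for large $t$, and $\bar\eta_tp_tZ_t=o(1)$. Also $Z_t>z_t\to\infty$. By (14),
$$\mathbb E_t\big[e^{\alpha(Z_{t+1}-Z_t)}\,\big|\,a_t=a^*\big]=1-(1+o(1))\,\alpha r^*\bar\eta_tZ_tp_t.$$
A crash has probability $p_t$, and (12) gives $Q_t\ge e^{\alpha U_t}/\tilde Y_t\ge1/\bar\eta_t$. For large $t$, therefore,
$$\mathbb E_t[Q_{t+1}]\le Q_t+p_t-\tfrac12\alpha r^*Z_tp_t\le Q_t.$$

This proves (13). By optional stopping, the conditional probability of a crash before $\tau$ is at most
$$\frac{e^{\alpha z_\sigma}}{\tilde Y_\sigma}+\sum_{t\ge\sigma}\frac{e^{3\alpha z_t}}{t\,\tilde Y_t}.$$
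Since $z_t=\sqrt{L_t}$, the first term tends to $0$. The summands are eventually at most $(M_t-M_{t-1})(e+M_t)^{-1-\varepsilon/4}$, which is summable. So the bound tends to $0$ as $\sigma\to\infty$.

**Second part.** $M_\infty<\infty$.

Let $\tau$ be the start of the next calibration. Monotonicity of the budget gives
$$\frac1{\bar\eta_t}\sum_{\sqrt t<s\le t}\frac1s\le M_t-M_{\lfloor\sqrt t\rfloor}\to0,\qquad\text{so}\qquad\frac{\bar\eta_t}{\log t}\to\infty.\tag{15}$$

There are no cruise steps, so $x_t$ is nonincreasing until the phase ends. Take $\sigma$ large enough that $x_\sigma\le z_\sigma/\sigma\le1$. If $k$ is a brake step of this phase that samples $a^*$, with rate $\eta_k$, let
$$D_k=\log x_k-\log x_{k+1}=\eta_kp_kR_k\in[0,1].$$
Sums involving $D_k$ range over these steps only.

By (11), $\sum_{k\le t}D_k\le3\log t$ for all $t\ge\sigma$. We also have $1/\eta_k\le1/\bar\eta_k+x_k$ and $D_kx_k\le2(x_k-x_{k+1})$. Summation by parts now gives
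$$\sum_k\frac{D_k}{\eta_k}\le\epsilon_\sigma:=\frac{3\log\sigma}{\bar\eta_\sigma}+3\sum_{t>\sigma}\frac{\log t-\log(t-1)}{\bar\eta_t}+\frac{2z_\sigma}\sigma.$$
By (15) and $M_\infty<\infty$, we have $\epsilon_\sigma\to0$.

A brake step at time $k$ contributes $p_kR_k\mathbb I\{a_k=a^*\}$ to the left side. This has conditional mean $p_k(1-p_k)r^*\ge p_kr^*/2$, while the step crashes with conditional probability $p_k$. Hence the phase crashes with conditional probability at most $2\epsilon_\sigma/r^*$, which tends to $0$. ∎

### C.3 Convergence Rates

**Lemma 5.** Almost surely, $\limsup_{t\to\infty}Z_t/U_t\le1$.

*Proof.* By Lemmas 2–4, the algorithm eventually tracks forever with $\ell=a^*$ and no crashes. In both regimes, Lemma 2 and (15) give
$$U_t=O(\log t),\qquad\bar\eta_tU_t\to\infty,\qquad\sup_{s\le k\le2s}|U_k/U_s-1|\to0.$$
An idle or cruise step has $Z_t\le U_t$ and $\eta=o(1)$. It therefore leads to $Z_{t+1}\le(1+o(1))U_{t+1}$. It remains to control runs of consecutive brake steps.

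Fix $\gamma\in(0,1)$ and put $s'=\lceil(1+\gamma)s\rceil$. If all steps in $[s,s')$ are brake steps, then
$$\log\frac{Z_{s'}}{Z_s}=\log\frac{s'}s-\sum_{k=s}^{s'-1}\eta_kp_kR_k(a^*).$$
At a late brake step $p_k\ge U_k/(2k)$, so
$$k\eta_kp_k\ge\min\{\bar\eta_kU_k/2,\ k\}\to\infty.$$
By the strong law, $\sum_{k=s}^{s'-1}R_k(a^*)\sim\gamma sr^*$. Thus for all large $s$, such a stretch divides $Z/U$ by at least $4$.

Braking requires $Z/U>1$, so no run is infinite. A late run that starts at time $s$ follows an idle or cruise step, and so $Z_s\le(1+o(1))U_s$. It therefore ends by time $s'$. During the run $x_t$ is nonincreasing, which gives
$$Z_t\le(s'/s)Z_s\le(1+\gamma+o(1))U_t.$$
Let $\gamma\downarrow0$ along a sequence. ∎

**Proof of Theorems 2 and 3.** By Lemma 2, eventually
$$t\,\delta_t=t\,\Delta(q)\,p_t\le\Delta(q)Z_t.$$

If $M_\infty=\infty$, then $U_t/\log M_t\to(1+\varepsilon)^2/I(q)$. Lemmas 2 and 5 give
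$$\limsup_{t\to\infty}\frac{t\,\delta_t}{\log M_t}\le(1+\varepsilon)^2C(q)\le(1+\varepsilon)^3C^*.$$

If $M_\infty<\infty$, then $U_t\log t\to1$. Lemma 5 gives $\limsup_t(t\log t)\,\delta_t\le\Delta(q)\le1$. ∎
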